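\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,braket}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Rt}{\widetilde{\mathcal{R}}}
\newcommand{\Ct}{\widetilde{\mathcal{C}}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}

\title{Quantum Secret Sharing with Classical Shares\\ and Minimum Size Quantum Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum secret can be split into classical and quantum shares by encrypting it with a quantum one-time pad, putting the ciphertext in the quantum shares, and putting the key in the classical shares. We ask whether any scheme does better. Suppose that a set is qualified when its classical part belongs to an arbitrary access structure $\Gamma$ and its quantum part meets a threshold greater than one half; a single quantum share is one such case. When every quantum share has the minimum rate $1$, and the error and leakage per secret qubit vanish, we prove that the achievable classical share rates are exactly twice those of classical secret sharing for $\Gamma$. The converse covers perfect schemes and has a version for general access structures. Its main step replaces a quantum system by a classical random variable, with a loss that does not depend on the dimension of the system. The minimum rate assumption is sharp: for some $\Gamma$, any positive excess of quantum rate allows smaller classical shares than the one-time pad does, so classical and quantum rates trade off. Finally, membership in the share rate region is undecidable, even for perfect schemes with one quantum share.
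\end{abstract}

\newpage
\allowdisplaybreaks

\section{Introduction}

Suppose that a quantum file is kept in a quantum memory about as large as the file, and that it should open only to certain coalitions of people who hold classical strings. How long must the strings be? One solution is to encrypt the file with a quantum one-time pad \cite{AMTW, BR}, which takes $2$ key bits per qubit, and to distribute the key with the best classical secret sharing scheme. For one person this is optimal \cite{AMTW, BR}. For a general family of coalitions it is not clear that it should be, because a scheme need not have a key. The strings select an encoding channel, and a coalition only has to know enough about this channel to invert it. Once the memory has any spare room, different coalitions may use decoders with no evident classical description in common. We show that as long as the spare room is a vanishing fraction of the file, every scheme still yields an equally efficient scheme for a classical key.

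\subsection{Classically Encrypted Quantum Secret Sharing}

The use of classical shares in quantum secret sharing \cite{CGL} goes back to Nascimento, Mueller-Quade and Imai \cite{NMI}, and further constructions appear in \cite{SS, FG}. All of them encrypt the secret and share the key. Sun \cite{Sun} posed the problem of finding the optimal share rate region. He solved it for twin threshold access structures and for at most two shares of each kind. In each of these cases classical encryption is optimal, the converse follows from the basic quantum entropy inequalities, and the region is the product of a classical part and a quantum part. We study which of these features survive when the classical shares obey an arbitrary access structure.

Our main result (Theorems \ref{thm:conv} and \ref{thm:twin}) is that the optimality of classical encryption survives when the quantum shares have rate $1$. It concerns twin access structures, which impose one condition on the classical shares and another on the quantum shares, and it is an exact equality for schemes with vanishing error and leakage per secret qudit. The optimal classical rates are unknown for most access structures, so the converse cannot proceed by matching a known construction. It is a reduction, which turns an arbitrary quantum scheme into a classical one. For perfect schemes in which one quantum share suffices, Theorem \ref{thm:sqrt} gives an explicit bound on the loss when that share is slightly too large. The other two features do not survive. For a structure with a single quantum share, the region is not a product and the basic inequalities do not determine it (Theorem \ref{thm:trade} and Remark \ref{rem:basic}). In fact, no algorithm decides membership in the region (Theorem \ref{thm:und}).

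The reduction has to replace a quantum system that is correlated with the classical shares by a classical random variable. In general this cannot be done while preserving the entropies, as shown by Beigi and Gohari \cite{BG}. Quantum states can even violate balanced classical entropy inequalities \cite{Fanizza, Sun2}. Under exact double Markov conditions a common classical label does exist \cite{HZ}, but rate regions require conditions that hold only up to a vanishing fraction of the entropy, in growing dimension. We show that a replacement is possible whenever further copies of the quantum system carry little further information, and that this can always be arranged. The first statement is an entropic relative of the no-broadcasting theorem \cite{BCFJS}. The second uses a pigeonhole argument of the kind found in information theoretic de Finetti theorems \cite{BH}. Theorems \ref{thm:trade} and \ref{thm:und} combine our converse with classical results of Kaced \cite{Kaced}, Csirmaz \cite{Csirmaz}, Kapre \cite{Kapre} and Yashfe \cite{Yashfe}, and with a Fourier identity from \cite{RB, Fanizza}.

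\section{Problem Statement}

We use the model of \cite{Sun} and add a tolerance $\epsilon$. Logarithms are to base $q$. The secret $Q_0$ has $\lambda_0$ qudits of dimension $q$ and is maximally entangled with a reference $R$. A scheme is a CPTP map from $Q_0$ to classical shares $Y = (Y_1, \cdots, Y_{N_1})$ and quantum shares $Q_1, \cdots, Q_{N_2}$. Share $Y_i$ has $\lambda_i^Y$ $q$-ary digits and share $Q_j$ has $\lambda_j^Q$ qudits. We write $[N] = \{1, \cdots, N\}$, $Y_A = \{Y_i : i \in A\}$ and $Q_J = \{Q_j : j \in J\}$.

The access structure $\mathcal{A}$ is a non-empty, upward closed family of sets of shares. We assume that it is feasible, i.e., any two of its members contain a common quantum share \cite{NMI, Sun}. An {\em $\epsilon$-scheme} satisfies
\begin{align}
I(R; D) &\geq (2-\epsilon)\lambda_0, && \forall D \in \mathcal{A}, \label{dec}\\
I(R; D) &\leq \epsilon \lambda_0, && \forall D \notin \mathcal{A}. \label{sec}
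\end{align}
A $0$-scheme is called {\em perfect}. The share rates are $R_i^Y = \lambda_i^Y/\lambda_0$ and $R_j^Q = \lambda_j^Q/\lambda_0$, collected in vectors $\vec{R}^Y$ and $\vec{R}^Q$. Let $\mathcal{R}_\epsilon$ be the closure of the set of tuples that are component-wise at least the rates of some $\epsilon$-scheme, over all $\lambda_0$ and $q$. Define
\begin{align}
\mathcal{R}^* = \mathcal{R}_0, \qquad \Rt = \bigcap_{\epsilon > 0} \mathcal{R}_\epsilon .
\end{align}
Then $\mathcal{R}^*$ is the region of \cite{Sun}, and $\mathcal{R}^* \subseteq \Rt$.

The benchmark is classical secret sharing. A {\em classical access structure} $\Gamma$ is an upward closed family of subsets of $[N_1]$ that contains $[N_1]$ and does not contain $\emptyset$. A classical $\epsilon$-scheme maps a uniform key $K$ of $\lambda$ digits to random shares $X_i$ of $\lambda_i$ digits, such that
\begin{align}
H(K \mid X_A) \leq \epsilon\lambda, ~\forall A \in \Gamma, \qquad I(K; X_B) \leq \epsilon \lambda, ~\forall B \notin \Gamma. \label{cl}
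\end{align}
Its rates are $\lambda_i/\lambda$. The regions $\mathcal{C}^*(\Gamma) \subseteq \Ct(\Gamma)$ are defined in the same way as $\mathcal{R}^* \subseteq \Rt$. They are closed, upward closed and non-empty \cite{ISN}. The all-ones vector is denoted by $\vec{1}$.

\section{Results}

Call $J \subseteq [N_2]$ {\em minimal} if $Y \cup Q_J \in \mathcal{A}$ and no proper subset of $J$ has this property. Define
\begin{align}
\Gamma^J = \{A \subseteq [N_1] : Y_A \cup Q_J \in \mathcal{A}\}.
\end{align}
If $J$ is minimal and $Q_J \notin \mathcal{A}$, this is a classical access structure. Our general converse is the following.

\begin{theorem}\label{thm:conv}
Let $\mathcal{A}$ be any feasible access structure, and let $J$ be minimal with $Q_J \notin \mathcal{A}$. Then
\begin{align}
(\vec{R}^Y, \vec{R}^Q) \in \Rt \ \text{ and } \ R_j^Q = 1, \forall j \in J \quad \Rightarrow \quad \vec{R}^Y \in 2\,\Ct(\Gamma^J).
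\end{align}
\end{theorem}

Section \ref{proof:conv} proves Theorem \ref{thm:conv}. Every lower bound for classical secret sharing with vanishing error and leakage, by whatever method it is obtained, therefore applies with a factor of $2$ to these quantum schemes.

\vspace{0.1in}
The converse is tight for {\em twin} access structures,
\begin{align}
\Gamma \wedge \Delta = \{Y_A \cup Q_J : A \in \Gamma, J \in \Delta\},
\end{align}
where $\Gamma$ is any classical access structure and $\Delta$ is an access structure on the quantum shares. Call $\Delta$ {\em ideal} if $\vec{1} \in \mathcal{R}^*$ for the problem with only these quantum shares. Thresholds $K_2 > N_2/2$ are ideal \cite{CGL}. So is a single quantum share, in which case we write $\Gamma \wedge Q_1$.

\begin{theorem}\label{thm:twin}
For $\mathcal{A} = \Gamma \wedge \Delta$ with arbitrary $\Gamma$ and ideal $\Delta$,
\begin{align}
\big\{\vec{R}^Y : (\vec{R}^Y, \vec{1}) \in \Rt \big\} &= 2\,\Ct(\Gamma), \label{eq:twin}\\
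2\,\mathcal{C}^*(\Gamma) ~\subseteq~ \big\{\vec{R}^Y : (\vec{R}^Y, \vec{1}) \in \mathcal{R}^* \big\} &\subseteq 2\,\Ct(\Gamma). \label{eq:twin2}
\end{align}
\end{theorem}

Section \ref{proof:twin} proves Theorem \ref{thm:twin}. When $\Gamma$ is a threshold structure, both classical regions consist of the tuples that are at least $\vec{1}$, in agreement with Theorem 2 of \cite{Sun}. For perfect schemes we prove only the two inclusions (\ref{eq:twin2}). Whether their ends coincide is a purely classical question. Kapre \cite{Kapre} reports a recent approximation theorem of Peng \cite{Peng} in this direction, which we do not use.

\vspace{0.1in}
The proof of Theorem \ref{thm:conv} gives a loss that tends to zero very slowly as the quantum rates tend to $1$. For perfect schemes and $|J| = 1$, a different argument gives a square root.

\begin{theorem}\label{thm:sqrt}
Suppose $Y \cup \{Q_1\} \in \mathcal{A}$ and $\{Q_1\} \notin \mathcal{A}$. For $(\vec{R}^Y, \vec{R}^Q) \in \mathcal{R}^*$, set
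\begin{align}
t = R_1^Q - 1, \qquad \eta = \sqrt{t \Big(t + \sum\nolimits_i R_i^Y\Big)}.
\end{align}
If $\eta < 1$, then $\vec{R}^Y \in 2(1-\eta)\,\Ct(\Gamma^{\{1\}})$.
\end{theorem}

Section \ref{proof:sqrt} proves Theorem \ref{thm:sqrt}. Some loss is unavoidable, because a larger quantum share does help.

\begin{theorem}\label{thm:trade}
There is a classical access structure $\Gamma$ with $N_1 = 175$ such that for $\mathcal{A} = \Gamma \wedge Q_1$,
\begin{align}
(2, \cdots, 2, 353) \in \mathcal{R}^*, \qquad (2, \cdots, 2, 1) \notin \Rt. \label{eq:trade}
\end{align}
Moreover, for every $t > 0$ there is a tuple $(\vec{R}^Y, 1+t) \in \Rt$ with $\vec{R}^Y \notin 2\,\Ct(\Gamma)$. The same holds with $\mathcal{R}^*, \mathcal{C}^*$ in place of $\Rt, \Ct$.
\end{theorem}

Section \ref{proof:trade} proves Theorem \ref{thm:trade}. In this example the minimum quantum rate and the minimum classical rates are each achievable, but not together. Our last result shows that the region has no computable description in general.

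\begin{theorem}\label{thm:und}
No algorithm takes a classical access structure $\Gamma$ and decides whether $(2, \cdots, 2, 1) \in \mathcal{R}^*$ for $\mathcal{A} = \Gamma \wedge Q_1$. The same holds for $\Rt$.
\end{theorem}

Section \ref{proof:und} proves Theorem \ref{thm:und}.

\section{Proof of Theorem \ref{thm:conv}}\label{proof:conv}

The system $Z = RQ_J$ will play the role of a key. Qualified sets know almost everything that $Y$ reveals about $Z$, while forbidden sets miss about $2\lambda_0$ digits of it. We first recall that a classical variable with these properties gives a classical scheme, and then make $Z$ classical. Write $n = N_1$.

\subsection{A Classical Auxiliary Variable Suffices}

\begin{lemma}\label{lem:code}
Let $W, X_1, \cdots, X_n$ be finite random variables, where $X_i$ has $\lambda_i$ digits. Suppose
\begin{align}
I(W; X_A) - I(W; X_B) \geq \gamma > 0, \qquad \forall A \in \Gamma, B \notin \Gamma.
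\end{align}
Then $(\lambda_1, \cdots, \lambda_n)/\gamma \in \Ct(\Gamma)$, and the schemes may use digits of any prescribed alphabet size.
\end{lemma}

\begin{proof}
View $W \to (X_1, \cdots, X_n)$ as a memoryless channel, with a receiver $X_A$ for each $A \in \Gamma$ and an eavesdropper $X_B$ for each $B \notin \Gamma$. The compound wiretap coding theorem \cite{LKPS} states that, at any rate below $\min_A I(W; X_A) - \max_B I(W; X_B)$, a uniform message can be sent in $M$ channel uses with vanishing error probability at every receiver and with $o(M)$ information at every eavesdropper. Take the message as the key, and the $M$ outputs of $X_i$ as share $i$. Fano's inequality gives (\ref{cl}) with $\epsilon \to 0$. Rewriting the key and the shares in another base costs $O(1)$ digits.
\end{proof}

Wiretap codes are used in a similar way for partial secret sharing in \cite{JK}.

\subsection{Tests}

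Fix a state $\sum_y p(y) \ket{y}\bra{y} \otimes \rho_y$ of $YZ$, with $Z$ finite dimensional. Values of probability zero are omitted. For $S \subseteq [n]$, let $\rho_{y_S}$ be the state of $Z$ given $Y_S = y_S$. Bold letters refer to $M$ independent samples, so that $p(\by)$ is a product distribution and $\rho_{\by_S}$ is a tensor product of $M$ states. In this subsection and the next, $o(\cdot)$ refers to $M \to \infty$ with the state fixed. The following tests are the usual ones from classical-quantum channel coding \cite{Wilde}.

\begin{lemma}\label{lem:test}
Let $S \subseteq T \subseteq [n]$ and $\iota = I(Z; Y_T \mid Y_S)$. There are operators $\Pi(\by_T)$ such that
\begin{gather}
q^{-M\iota}\, \Id \leq \Pi(\by_T) \leq \Id, \label{t1}\\
\E \Tr\big[\Pi(\bY_T)\, \rho_{\bY}\big] = 1 - o(1), \label{t2}\\
\E\big[\Pi(\bY_T) \mid \bY_S = \by_S\big] \leq q^{-M\iota + o(M)}\, \Id, \quad \text{uniformly in } \by_S. \label{t3}
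\end{gather}
\end{lemma}

\begin{proof}
Let $\Lambda$ project onto the eigenspaces of $\rho_{\by_T}$ with eigenvalue at least $q^{-MH(Z|Y_T) - M^{2/3}}$. Let $\Theta$ project onto the eigenspaces of $\rho_{\by_S}$ with eigenvalue at most $q^{-MH(Z|Y_S) + M^{2/3}}$. Set
\begin{align}
\Pi(\by_T) = (1 - q^{-M\iota})\, \Theta\Lambda\Theta + q^{-M\iota}\, \Id .
\end{align}
Then (\ref{t1}) holds and $\Pi \geq \Theta\Lambda\Theta$.

Draw $\bY_T$ and measure $\rho_{\bY_T}$ in a product eigenbasis. The negative logarithm of the resulting eigenvalue is a sum of $M$ i.i.d.\ bounded variables with mean $H(Z \mid Y_T)$. Chebyshev's inequality gives $\E \Tr[\Lambda \rho_{\bY}] = \E \Tr[\Lambda \rho_{\bY_T}] \to 1$, and in the same way $\E \Tr[\Theta \rho_{\bY}] \to 1$. By the gentle measurement lemma \cite{Wilde},
\begin{align}
\Tr[\Theta\Lambda\Theta\rho_{\by}] \geq \Tr[\Lambda\rho_{\by}] - 2\sqrt{1 - \Tr[\Theta\rho_{\by}]},
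\end{align}
which gives (\ref{t2}).

Finally, $\Lambda \leq q^{MH(Z|Y_T) + M^{2/3}} \rho_{\by_T}$, and $\Theta$ depends only on $\by_S$. Hence
\begin{align}
\E[\Theta\Lambda\Theta \mid \bY_S = \by_S] \leq q^{MH(Z|Y_T) + M^{2/3}}\, \Theta \rho_{\by_S} \Theta \leq q^{-M\iota + 2M^{2/3}}\, \Id,
\end{align}
which gives (\ref{t3}).
\end{proof}

\subsection{Replacing a Quantum System by a Classical Variable}

We now need a second kind of copy. Let $Z^k$ be the system whose state given $Y = y$ is $\rho_y^{\otimes k}$, so that all $k$ copies are prepared from the {\em same} $y$. Set
\begin{align}
\chi_k = I(Z^k; Y), \qquad m = 2^n .
\end{align}
The sequence $\chi_k$ is non-decreasing and at most $H(Y)$.

\begin{lemma}\label{lem:deq}
There is a finite classical random variable $W$, jointly distributed with $\bY$, such that for all $A \in \Gamma$ and $B \notin \Gamma$,
\begin{align}
\frac{I(W; \bY_A) - I(W; \bY_B)}{M} \geq I(Z; Y \mid Y_B) - I(Z; Y \mid Y_A) - (\chi_m - \chi_1) - o(1). \label{eq:deq}
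\end{align}
\end{lemma}

\begin{proof}
For each $C \subseteq [n]$ take a test $\Pi_C$ from Lemma \ref{lem:test}. Use $(S, T) = (\emptyset, C)$ if $C \in \Gamma$, and $(S, T) = (C, [n])$ if $C \notin \Gamma$. Let $\iota_C$ be the corresponding value of $\iota$. These $m$ tests need not commute, so we apply each one to its own copy of $Z$. For sequences $\by, \bw$ define
\begin{align}
\kappa_C(\by, \bw) = \Tr[\Pi_C(\by)\, \rho_{\bw}], \qquad
s(\by) = \sum_{\bw} p(\bw) \prod_C \kappa_C(\by, \bw).
\end{align}
By (\ref{t1}), $q^{-M\iota_C} \leq \kappa_C \leq 1$. Draw $\bY$ from $p$, and then draw $W$ from
\begin{align}
P(\bw \mid \by) = \frac{p(\bw) \prod_C \kappa_C(\by, \bw)}{s(\by)}. \label{eq:W}
\end{align}
Let $d_C = -\E \log \kappa_C(\bY, W) \geq 0$.

First we bound $I(W; \bY)$ from above. Let $\bar{\rho} = \sum_{\bw} p(\bw) \rho_{\bw}^{\otimes m}$. The test $\bigotimes_C \Pi_C(\by)$ accepts $\bar{\rho}$ with probability $s(\by)$. It accepts $\rho_{\by}^{\otimes m}$ with probability $v(\by) = \prod_C \kappa_C(\by, \by)$, and $\E\, v(\bY) \to 1$ by (\ref{t2}). Data processing for relative entropy gives
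\begin{align}
D\big(\rho_{\by}^{\otimes m} \,\big\|\, \bar{\rho}\big) \geq v(\by) \log \frac{1}{s(\by)} - 1 .
\end{align}
The left side has mean $M\chi_m$, and $\log (1/s) \leq M \sum_C \iota_C$. Therefore
\begin{align}
\E \log \frac{1}{s(\bY)} \leq M\chi_m + 1 + \E[1 - v(\bY)]\, M \sum_C \iota_C = M\chi_m + o(M).
\end{align}
Replacing the law of $W$ by $p$ in the definition of mutual information can only increase it, so
\begin{align}
I(W; \bY) \leq \E \log \frac{P(W \mid \bY)}{p(W)} \overset{(\ref{eq:W})}{\leq} M\chi_m - \sum_C d_C + o(M). \label{eq:up}
\end{align}

Next we obtain a lower bound from each test. Fix $C$ and its pair $(S, T)$. The function $\kappa_C$ depends on $\by$ only through $\by_T$. By Jensen's inequality,
\begin{align}
-d_C - I(W; \bY_T \mid \bY_S) &= \E \log \frac{\kappa_C(\bY_T, W)\, p(\bY_T \mid \bY_S)}{P(\bY_T \mid \bY_S, W)} \\
&\leq \log \E \sum_{\by_T} p(\by_T \mid \bY_S)\, \kappa_C(\by_T, W) \overset{(\ref{t3})}{\leq} -M\iota_C + o(M).
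\end{align}
For $A \in \Gamma$ and $B \notin \Gamma$ this reads
\begin{align}
I(W; \bY_A) &\geq M I(Z; Y_A) - d_A - o(M), \label{eq:lowA}\\
I(W; \bY \mid \bY_B) &\geq M I(Z; Y \mid Y_B) - d_B - o(M). \label{eq:lowB}
\end{align}

Since $A \neq B$, we have $d_A + d_B \leq \sum_C d_C$. Adding (\ref{eq:lowA}) and (\ref{eq:lowB}) and subtracting (\ref{eq:up}) gives
\begin{align}
I(W; \bY_A) - I(W; \bY_B) &= I(W; \bY_A) + I(W; \bY \mid \bY_B) - I(W; \bY) \\
&\geq M \big( I(Z; Y_A) + I(Z; Y \mid Y_B) - \chi_m \big) - o(M).
\end{align}
This is (\ref{eq:deq}), because $I(Z; Y_A) = \chi_1 - I(Z; Y \mid Y_A)$.
\end{proof}

The loss $\chi_m - \chi_1$ need not be small for $Z$ itself, but it is small for some $Z^k$.

\begin{lemma}\label{lem:main}
Suppose that $I(Z; Y \mid Y_A) \leq a$ for all $A \in \Gamma$ and $I(Z; Y \mid Y_B) \geq b$ for all $B \notin \Gamma$. Let $L \geq 1$ be an integer with
\begin{align}
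\gamma = b - m^{L-1} a - H(Y)/L > 0 .
\end{align}
Then $(\lambda_1^Y, \cdots, \lambda_n^Y)/\gamma \in \Ct(\Gamma)$.
\end{lemma}

\begin{proof}
The $L$ differences $\chi_{mk} - \chi_k$ for $k = 1, m, \cdots, m^{L-1}$ sum to at most $H(Y)$. Choose $k$ among these values with $\chi_{mk} - \chi_k \leq H(Y)/L$. By subadditivity and by data processing, respectively,
\begin{align}
I(Z^k; Y \mid Y_A) &= H(Z^k \mid Y_A) - k H(Z \mid Y) \leq k\, I(Z; Y \mid Y_A) \leq m^{L-1} a, \\
I(Z^k; Y \mid Y_B) &\geq I(Z; Y \mid Y_B) \geq b .
\end{align}
Lemma \ref{lem:deq}, applied to $Z^k$, gives $W$ with $I(W; \bY_A) - I(W; \bY_B) \geq M\gamma - o(M)$. As $\bY_i$ has $M\lambda_i^Y$ digits, Lemma \ref{lem:code} and the closedness of $\Ct(\Gamma)$ complete the proof.
\end{proof}

\subsection{Converse}

Let $(\vec{R}^Y, \vec{R}^Q)$ be as in the theorem. For every $\epsilon > 0$ there is an $\epsilon$-scheme with $\lambda_i^Y \leq (R_i^Y + \epsilon)\lambda_0$ for all $i$ and $\lambda_j^Q \leq (1 + \epsilon)\lambda_0$ for all $j \in J$. Set $Z = RQ_J$ and $\Gamma = \Gamma^J$.

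For $j \in J$, the set $Y \cup Q_J$ is qualified and $Y \cup Q_{J \setminus j}$ is forbidden. By (\ref{dec}), (\ref{sec}) and the Araki-Lieb inequality,
\begin{align}
(2 - 2\epsilon)\lambda_0 \leq I(R; Q_j \mid Q_{J \setminus j}, Y) \leq H(Q_j \mid Q_{J \setminus j}, Y) + \lambda_j^Q .
\end{align}
The chain rule and strong subadditivity now give
\begin{align}
H(Q_J \mid Y) \geq \sum_{j \in J} H(Q_j \mid Q_{J \setminus j}, Y) \geq |J| (1 - 3\epsilon)\lambda_0. \label{eq:full}
\end{align}
For $A \in \Gamma$,
\begin{align}
I(Z; Y \mid Y_A) &= H(Q_J \mid Y_A) - H(Q_J \mid Y) + I(R; Q_J, Y) - I(R; Q_J, Y_A) \\
&\leq |J|(1 + \epsilon)\lambda_0 - |J|(1 - 3\epsilon)\lambda_0 + 2\lambda_0 - (2 - \epsilon)\lambda_0 \label{eq:a}\\
&= (4|J| + 1)\,\epsilon\lambda_0,
\end{align}
where (\ref{eq:a}) uses the dimension bounds, (\ref{eq:full}) and (\ref{dec}). For $B \notin \Gamma$,
\begin{align}
I(Z; Y \mid Y_B) \geq I(R; Q_J, Y) - I(R; Q_J, Y_B) \geq (2 - 2\epsilon)\lambda_0 .
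\end{align}
By Lemma \ref{lem:main}, $\Ct(\Gamma)$ contains
\begin{align}
\frac{\vec{R}^Y + \epsilon \vec{1}}{2 - 2\epsilon - m^{L-1}(4|J| + 1)\epsilon - \sum_i (R_i^Y + \epsilon)/L}
\end{align}
whenever the denominator is positive. This expression does not involve $\lambda_0$ or $q$. Letting first $\epsilon \to 0$ and then $L \to \infty$, we obtain $\vec{R}^Y/2 \in \Ct(\Gamma)$.

\section{Proof of Theorem \ref{thm:twin}}\label{proof:twin}

\subsection{Converse}
Let $J$ be a minimal member of $\Delta$. Then $J$ is minimal for $\mathcal{A}$, $Q_J \notin \mathcal{A}$, and $\Gamma^J = \Gamma$. Theorem \ref{thm:conv} and $\mathcal{R}^* \subseteq \Rt$ give the inclusions in $2\,\Ct(\Gamma)$.

\subsection{Achievability}
The construction is that of \cite{NMI, SS}. We check that it tolerates an imperfect classical scheme.

The alphabet size of a classical scheme can be prescribed without changing either classical region. For $\mathcal{C}^*$, repeat the scheme many times, restrict the key to a subset of its values, and pad the shares. For $\Ct$, apply Lemma \ref{lem:code} with $W = K$ and $\gamma = (1 - 2\epsilon)\lambda$. Lengths can then be matched by repetition, which changes neither the rates nor $\epsilon$.

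Let $K$ be uniform on $\mathbb{Z}_q^{2\lambda_0}$, and let $\bar{Q}$ be $Q_0$ after the generalized Pauli operator indexed by $K$. The states of $R\bar{Q}$ for different keys are orthogonal and maximally entangled. So for any system $V$ that is prepared from $K$ and fresh randomness,
\begin{align}
I(R; \bar{Q}, V) = \lambda_0 + \big(\lambda_0 + H(V)\big) - H(K, V) = I(K; V). \label{eq:pad}
\end{align}

Share $K$ among $Y_1, \cdots, Y_{N_1}$ with a classical $\epsilon$-scheme for $\Gamma$. Share $\bar{Q}$ among the quantum shares with a perfect scheme for $\Delta$ whose rates are close to $1$. If $J \notin \Delta$, then $Q_J$ is independent of $R$ for every value of $(K, Y)$, so $I(R; Y_A, Q_J) = 0$ for all $A$. If $J \in \Delta$, then $Q_J$ is obtained from $\bar{Q}$ by a reversible channel, so (\ref{eq:pad}) gives $I(R; Y_A, Q_J) = I(K; Y_A)$. By (\ref{cl}) we have a $2\epsilon$-scheme whose classical rates are twice those of the classical scheme. Taking $\epsilon \to 0$ proves (\ref{eq:twin}), and taking $\epsilon = 0$ proves (\ref{eq:twin2}).

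\section{Proof of Theorem \ref{thm:sqrt}}\label{proof:sqrt}

The conclusion is preserved when rates increase and under limits, so it is enough to treat the rates of one perfect scheme. Set $Z = RQ_1$, $\Gamma = \Gamma^{\{1\}}$, $d = q^{\lambda_0}$ and $g = q^{t\lambda_0}$, so that $Q_1$ has dimension $dg$. We claim that
\begin{align}
\operatorname{rank} \rho_{y_A} \leq g, ~\forall A \in \Gamma, \qquad \rho_{y_B} \leq d^{-2}\, \Id, ~\forall B \notin \Gamma. \label{eq:rank}
\end{align}
Since $Y$ is forbidden, $R$ is maximally mixed given any classical shares. For $A \in \Gamma$, (\ref{dec}) then forces $I(R; Q_1) = 2\lambda_0$ in each state $\rho_{y_A}$. A system $E$ that purifies this state is in a product state with $R$. Thus $Q_1$ has the same non-zero spectrum as $(\Id/d) \otimes \rho_E$. It follows that $d \cdot \operatorname{rank} \rho_{y_A} \leq dg$, and that the state of $Q_1$ given $y_A$ is at most $\Id/d$. Taking $A = [N_1]$ and averaging, the latter bound also holds given $y_B$. By (\ref{sec}), $\rho_{y_B}$ is a product state, and (\ref{eq:rank}) follows.

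Diagonalize each $\rho_y$. Let $U$ consist of $Y$ and the index of an eigenvector with non-zero eigenvalue. Write $p(u)$ for its distribution and $\ket{\phi_u}$ for the eigenvector. By (\ref{eq:rank}), its entropy is at most
\begin{align}
h = \Big(t + \sum\nolimits_i R_i^Y\Big)\lambda_0 .
\end{align}
Fix $\ell \geq 1$. Consider all joint laws $P$ of $(U, W)$ in which $W$ takes finitely many values, each a unit vector of $Z$. The marginal $P_U$ may differ from $p$. With expectations and mutual informations taken under $P$, define
\begin{align}
G(P) = D(P_U \| p) - \E \log |\braket{W | \phi_U}|^2 \geq 0, \qquad F(P) = I(W; U) + \ell\, G(P).
\end{align}
The choice $U \sim p$, $W = \phi_U$ has $F \leq h$. Fix $\delta > 0$ and choose $P$ with $F(P) \leq \inf F + \delta$. Then $G(P) \leq (h + \delta)/\ell$. For $S \subseteq [N_1]$ let
\begin{align}
c_S = \E \log \frac{P(U \mid Y_S)}{p(U \mid Y_S)} \leq D(P_U \| p).
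\end{align}

First consider $B \notin \Gamma$. By Jensen's inequality and (\ref{eq:rank}),
\begin{align}
\E \log |\braket{W | \phi_U}|^2 - I(W; U \mid Y_B) - c_B &= \E \log \frac{|\braket{W | \phi_U}|^2\, p(U \mid Y_B)}{P(U \mid Y_B, W)} \\
&\leq \log \E \bra{W} \rho_{Y_B} \ket{W} \leq -2\lambda_0 .
\end{align}
Hence
\begin{align}
I(W; U \mid Y_B) \geq 2\lambda_0 - G(P) \geq 2\lambda_0 - (h + \delta)/\ell. \label{eq:sB}
\end{align}

Next consider $A \in \Gamma$. The chain rule gives
\begin{align}
F(P) = F_A + I(W; U \mid Y_A) + \ell\,(c_A - e_A), \qquad e_A = \E \log \frac{|\braket{W | \phi_U}|^2}{\bra{W} \rho_{Y_A} \ket{W}}, \label{eq:split}
\end{align}
where $F_A = I(W; Y_A) + \ell D(P_{Y_A} \| p_{Y_A}) - \ell\, \E \log \bra{W} \rho_{Y_A} \ket{W}$ depends only on the law of $(W, Y_A)$. The vector $\phi_u$ lies in the support of $\rho_{y_A}$. By the Cauchy-Schwarz inequality, the ratio in $e_A$ is at most $\bra{\phi_U} \rho_{Y_A}^{-1} \ket{\phi_U}$, with the inverse taken on the support. Under $p(\cdot \mid y_A)$ this quantity has mean $\operatorname{rank} \rho_{y_A} \leq g$. Jensen's inequality therefore gives $e_A - c_A \leq \log g$, so
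\begin{align}
F(P) \geq F_A + I(W; U \mid Y_A) - \ell\, t\lambda_0. \label{eq:old}
\end{align}
Now keep the law of $(W, Y_A)$ and redraw $U$ from
\begin{align}
P'(u \mid y_A, w) = p(u \mid y_A)\, \frac{|\braket{w | \phi_u}|^2}{\bra{w} \rho_{y_A} \ket{w}} .
\end{align}
Under $P'$ we have $e_A = I(W; U \mid Y_A) + c_A$. As $\ell \geq 1$, (\ref{eq:split}) gives $F(P') \leq F_A$. Since $F(P) \leq F(P') + \delta$, (\ref{eq:old}) yields
\begin{align}
I(W; U \mid Y_A) \leq \ell\, t\lambda_0 + \delta. \label{eq:sA}
\end{align}

Because $Y$ is a function of $U$, (\ref{eq:sB}) and (\ref{eq:sA}) give
\begin{align}
I(W; Y_A) - I(W; Y_B) = I(W; U \mid Y_B) - I(W; U \mid Y_A) \geq 2\lambda_0 - h/\ell - \ell\, t\lambda_0 - 2\delta .
\end{align}
Choose $\ell = \sqrt{h/(t\lambda_0)} \geq 1$ if $t > 0$, and let $\ell \to \infty$ if $t = 0$. As $\delta \to 0$, the right side tends to $2(1 - \eta)\lambda_0$. The shares keep their alphabets under $P$, so Lemma \ref{lem:code} completes the proof.

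\begin{remark}
The balance between $h/\ell$ and $\ell t \lambda_0$ is modeled on the argument of Arora, Barak and Steurer \cite{ABS}, who find a small non-expanding set in a graph with many large eigenvalues.
\end{remark}

\section{Proof of Theorem \ref{thm:trade}}\label{proof:trade}

A polymatroid is {\em almost entropic} if it lies in the closure of the set of Shannon entropy functions. This closure is a convex cone. The dual of an access structure $\Gamma$ on $[n]$ is $\Gamma^\perp = \{A : A^c \notin \Gamma\}$. For a loopless matroid $\mathsf{M}$ of positive rank on $[n]$, let $\Gamma_{\mathsf{M}}$ be the family of its spanning sets. We use three known facts.

\begin{enumerate}
\item[(F1)] If $\mathsf{M}$ is almost entropic, then $\vec{1} \in \mathcal{C}^*(\Gamma_{\mathsf{M}})$. This is Theorem 3 of \cite{Kapre}, whose proof bounds the alphabet sizes.
\item[(F2)] There is a loopless almost entropic matroid on $175$ elements whose dual is not almost entropic. This is due to Csirmaz \cite{Csirmaz}, building on Kaced \cite{Kaced}; see also \cite{Kapre}.
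\item[(F3)] Suppose that every $i \in [n]$ belongs to a minimal member of $\Gamma$. Then at most one polymatroid $f$ on $[n] \cup \{0\}$ satisfies
\begin{align}
f(0) = 1, \quad f(i) \leq 1, ~\forall i \in [n], \quad f(A \cup 0) - f(A) = \begin{cases} 0, & A \in \Gamma, \\ 1, & A \notin \Gamma. \end{cases} \label{eq:port}
\end{align}
This is a theorem of Blakley and Kabatianski; see Claim 1 and Theorem 18 of \cite{Csirmaz}.
\end{enumerate}

\begin{lemma}\label{lem:mat}
If $\vec{1} \in \Ct(\Gamma_{\mathsf{M}})$, then $\mathsf{M}$ is almost entropic. If $\vec{1} \in \Ct(\Gamma_{\mathsf{M}}^\perp)$, then the dual of $\mathsf{M}$ is almost entropic.
\end{lemma}

\begin{proof}
In either case, take $\epsilon$-schemes with rates at most $1 + \epsilon$ and divide their entropy functions by the key length. As $\epsilon \to 0$, a subsequence converges to an almost entropic $f$ that satisfies (\ref{eq:port}), with $0$ standing for the key. Every element of $\mathsf{M}$ lies in a basis, so (F3) applies to $\Gamma_{\mathsf{M}}$. By taking complements, it applies to $\Gamma_{\mathsf{M}}^\perp$ as well.

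Extend the rank function $r$ of $\mathsf{M}$ by $r(A \cup 0) = \min\{r(A) + 1, r([n])\}$. This free extension satisfies (\ref{eq:port}) for $\Gamma_{\mathsf{M}}$, so in the first case $f = r$. Its dual $r^*$ satisfies (\ref{eq:port}) for $\Gamma_{\mathsf{M}}^\perp$, so in the second case $f = r^*$. Then
\begin{align}
f(A \cup 0) - f(0) = |A| + r([n] \setminus A) - r([n]),
\end{align}
which is the rank function of the dual of $\mathsf{M}$. It is almost entropic, because a conditional entropy function is an average of entropy functions.
\end{proof}

Let $\mathsf{M}$ be the matroid of (F2), and set $\Gamma = \Gamma_{\mathsf{M}}^\perp$.

\subsection{Converse}
Lemma \ref{lem:mat} gives $\vec{1} \notin \Ct(\Gamma)$. By Theorem \ref{thm:twin}, $(2, \cdots, 2, 1) \notin \Rt$.

\subsection{Achievability}
We use the Fourier construction of \cite{RB} and Proposition 4.1 of \cite{Fanizza}. By (F1) there is a binary perfect classical scheme for $\Gamma_{\mathsf{M}}$ with rates close to $1$. Let its key $X_0$ have $2\lambda_0$ bits, let its shares be $X_1, \cdots, X_n$, and let $\mu$ be their joint law. Draw independent uniform strings $K, Y_1, \cdots, Y_n$ of the same lengths as $X_0, X_1, \cdots, X_n$. Prepare a system $V$ in the state
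\begin{align}
\sum_{x_0, \cdots, x_n} \sqrt{\mu(x_0, \cdots, x_n)}\; (-1)^{K \cdot x_0 + \sum_{i=1}^n Y_i \cdot x_i} \ket{x_0, \cdots, x_n}.
\end{align}
Let $\bar{Q}$ be the secret encrypted with $K$, and set $Q_1 = (\bar{Q}, V)$.

Averaging over an unknown string dephases the corresponding register of $V$. A pure state that is dephased on some registers has entropy equal to the Shannon entropy of those registers. Hence
\begin{align}
I(R; Q_1, Y_A) \overset{(\ref{eq:pad})}{=} I(K; V, Y_A) &= H(V \mid Y_A) - H(V \mid K, Y_A) \\
&= H(X_0, X_{A^c}) - H(X_{A^c}) = H(X_0 \mid X_{A^c}).
\end{align}
This equals $2\lambda_0$ if $A^c \notin \Gamma_{\mathsf{M}}$, i.e., if $A \in \Gamma$, and it equals $0$ otherwise. The classical shares alone are independent of $R$, so the scheme is perfect. Its classical rates tend to $2$ and its quantum rate tends to $1 + 2 + 2 \cdot 175 = 353$. This proves (\ref{eq:trade}).

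Finally, let $\sigma$ be the least number with $\sigma\vec{1} \in \Ct(\Gamma)$, so that $\sigma > 1$. Given $t > 0$, use the above scheme on a fraction $\theta = \min\{t/352, 1\}$ of the secret. On the rest, use the scheme of Section \ref{proof:twin} with rates $(2\sigma\vec{1}, 1)$. In the limit, the quantum rate is at most $1 + t$ and every classical rate is $2\theta + 2\sigma(1 - \theta) < 2\sigma$. For $\mathcal{R}^*$, repeat the argument with $\sigma$ defined from $\mathcal{C}^*(\Gamma)$.

\begin{remark}\label{rem:basic}
The basic entropy inequalities cannot exclude the tuple $(2, \cdots, 2, 1)$ in this example. With $r^*$ as in Lemma \ref{lem:mat} and $\lambda_0 = 1$, assign the formal entropies
\begin{align*}
H(Y_A) = 2r^*(A), \quad H(R, Y_A) = H(Q_1, Y_A) = 2r^*(A) + 1, \quad H(R, Q_1, Y_A) = 2r^*(A \cup 0).
\end{align*}
They satisfy (\ref{dec}) and (\ref{sec}) with $\epsilon = 0$, and the dimension bounds for this tuple. Since $r^*$ is a matroid rank function, they are submodular and every conditional entropy of a classical share is non-negative. Given $Y$, they are the entropies of a maximally entangled pair, and weak monotonicity follows. Yet Theorem \ref{thm:conv} excludes the tuple.
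\end{remark}

\section{Proof of Theorem \ref{thm:und}}\label{proof:und}

Yashfe \cite{Yashfe} proved that no algorithm decides whether a finite matroid is almost entropic. Deleting loops does not affect this property, and a matroid of rank zero has it. So let $\mathsf{M}$ be loopless and of positive rank, and let $\mathcal{A} = \Gamma_{\mathsf{M}} \wedge Q_1$. Then
\begin{align}
\mathsf{M} \text{ is almost entropic} &\Rightarrow \vec{1} \in \mathcal{C}^*(\Gamma_{\mathsf{M}}) \label{u1}\\
&\Rightarrow (2, \cdots, 2, 1) \in \mathcal{R}^* \label{u2}\\
&\Rightarrow (2, \cdots, 2, 1) \in \Rt \\
&\Rightarrow \vec{1} \in \Ct(\Gamma_{\mathsf{M}}) \label{u3}\\
&\Rightarrow \mathsf{M} \text{ is almost entropic}, \label{u4}
\end{align}
where (\ref{u1}) is (F1), (\ref{u2}) and (\ref{u3}) follow from Theorem \ref{thm:twin}, and (\ref{u4}) is Lemma \ref{lem:mat}. All of these statements are therefore equivalent. Since $\Gamma_{\mathsf{M}}$ is computable from $\mathsf{M}$, an algorithm for either membership problem would contradict Yashfe's theorem.

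\begin{thebibliography}{99}

\bibitem{AMTW}
A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de~Wolf, ``Private quantum channels,'' in \emph{Proceedings of the 41st Annual Symposium on Foundations of Computer Science}, 2000, pp. 547--553.

\bibitem{BR}
P.~O. Boykin and V.~Roychowdhury, ``Optimal encryption of quantum bits,'' \emph{Physical Review A}, vol.~67, p. 042317, 2003.

\bibitem{CGL}
R.~Cleve, D.~Gottesman, and H.-K. Lo, ``How to share a quantum secret,'' \emph{Physical Review Letters}, vol.~83, p. 648, 1999.

\bibitem{NMI}
A.~C. Nascimento, J.~Mueller-Quade, and H.~Imai, ``Improving quantum secret-sharing schemes,'' \emph{Physical Review A}, vol.~64, p. 042311, 2001.

\bibitem{SS}
S.~K. Singh and R.~Srikanth, ``Generalized quantum secret sharing,'' \emph{Physical Review A}, vol.~71, p. 012328, 2005.

\bibitem{FG}
B.~Fortescue and G.~Gour, ``Reducing the quantum communication cost of quantum secret sharing,'' \emph{IEEE Transactions on Information Theory}, vol.~58, no.~10, pp. 6659--6666, 2012.

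\bibitem{Sun}
H.~Sun, ``Quantum secret sharing with classical and quantum shares,'' arXiv:2507.17364, 2025.

\bibitem{BG}
S.~Beigi and A.~Gohari, ``On dimension bounds for auxiliary quantum systems,'' \emph{IEEE Transactions on Information Theory}, vol.~60, pp. 368--387, 2014.

\bibitem{Fanizza}
M.~Fanizza, ``Quantum entropies violate classical entropy inequalities without entanglement,'' arXiv:2612.06097, 2026.

\bibitem{Sun2}
H.~Sun, ``Which classical entropy inequalities hold for quantum states? A five-party counterexample and the pure Gaussian cone,'' arXiv:2612.03820, 2026.

\bibitem{HZ}
M.~Hayashi and J.~Zhao, ``Double Markovity for quantum systems,'' arXiv:2601.09995, 2026.

\bibitem{BCFJS}
H.~Barnum, C.~M. Caves, C.~A. Fuchs, R.~Jozsa, and B.~Schumacher, ``Noncommuting mixed states cannot be broadcast,'' \emph{Physical Review Letters}, vol.~76, p. 2818, 1996.

\bibitem{BH}
F.~G. S.~L. Brand\~{a}o and A.~W. Harrow, ``Quantum de Finetti theorems under local measurements with applications,'' \emph{Communications in Mathematical Physics}, vol. 353, pp. 469--506, 2017.

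\bibitem{Kaced}
T.~Kaced, ``Information inequalities are not closed under polymatroid duality,'' \emph{IEEE Transactions on Information Theory}, vol.~64, pp. 4379--4381, 2018.

\bibitem{Csirmaz}
L.~Csirmaz, ``Secret sharing and duality,'' \emph{Journal of Mathematical Cryptology}, vol.~15, pp. 157--173, 2021. Numbering follows arXiv:1909.13663.

\bibitem{Kapre}
S.~Kapre, ``Duality can increase the complexity of perfect secret sharing,'' arXiv:2612.42440, 2026.

\bibitem{Yashfe}
G.~Yashfe, ``On the recognition problem for limits of entropy functions,'' arXiv:2509.06302, 2025.

\bibitem{RB}
J.~M. Renes and J.-C. Boileau, ``Physical underpinnings of privacy,'' \emph{Physical Review A}, vol.~78, p. 032335, 2008.

\bibitem{ISN}
M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing general access structure,'' \emph{Electronics and Communications in Japan (Part III)}, vol.~72, no.~9, pp. 56--64, 1989.

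\bibitem{Peng}
X.~Peng, ``Perfect secret sharing at the almost-entropic optimum,'' Hexagon 2612.02757, 2026, as cited in \cite{Kapre}.

\bibitem{LKPS}
Y.~Liang, G.~Kramer, H.~V. Poor, and S.~Shamai, ``Compound wiretap channels,'' \emph{EURASIP Journal on Wireless Communications and Networking}, article 142374, 2009.

\bibitem{JK}
A.~Jafari and S.~Khazaei, ``Partial secret sharing schemes,'' \emph{IEEE Transactions on Information Theory}, vol.~69, 2023.

\bibitem{Wilde}
M.~M. Wilde, \emph{Quantum Information Theory}. Cambridge University Press, 2013.

\bibitem{ABS}
S.~Arora, B.~Barak, and D.~Steurer, ``Subexponential algorithms for unique games and related problems,'' \emph{Journal of the ACM}, vol.~62, no.~5, 2015.

\end{thebibliography}

\end{document}
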